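# Photon noise makes CT images nonlocal: asymptotic recovery of an object and its edges from a cropped image

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-dimensional parallel-beam CT with data step and pixel size $\epsilon\to0$. The image is computed by filtered backprojection with a known band-limited filter. The data carry independent photon noise whose variance is a known multiple of $\epsilon e^{Rf}$. Only the pixels of one image in a fixed open window $U$ are observed, possibly with added white noise. Without photon noise, these pixels asymptotically depend only on the part of a smooth object near $U$. We prove that with photon noise, every window determines the whole piecewise smooth object in the limit.

For objects in a ball of $H^s$, $s>2$, the minimax error is of order $\epsilon^{2s/(2s+3)}$ if $U$ omits part of the support region but meets every line through it. A ring of air around the object is an example. The order is $|\log\epsilon|^{-s}$ if some line through that region misses $\overline U$. For a given curved edge outside $\overline U$, the smallest detectable jump is of order $\epsilon^{(2s-1)/(2s+1)}$ if its tangent line meets $U$, and $|\log\epsilon|^{1/2-s}$ if that line misses $\overline U$. In the first case, an isolated smooth edge with a fixed jump and unknown shape can be located to within $\epsilon^{1-\delta}$ for any $\delta>0$. We also compute the exact limiting power of the best test for a given feature of contrast $\epsilon$ outside the window. The upper bounds cover Poisson counts. The lower bounds and the power formula assume Gaussian data noise and a fixed positive level of pixel noise.

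## 1. Introduction

A CT image is usually regarded as a local description of the scanned object $f$: the pixels in a window $U$ tell us about $f$ in $U$. In this paper we show that photon noise changes this picture. We work out what one window of one image reveals about the rest of the object.

Our starting point is the Statistical Microlocal Analysis (SMA) of Abhishek, Katsevich and Webber [2]. They ask whether an edge $(x_0,\Theta_0)\in\mathrm{WF}(f)$ can be detected from an image $f^{\rm rec}$ computed from discrete noisy data, and with what probability. Their test uses the image in a small window around $x_0$. It rests on their earlier result [1] that the noise in $f^{\rm rec}(x_0+\epsilon\check x)$ converges to a Gaussian field with covariance

$$
C(\check x)=\Big(\frac{\kappa}{4\pi}\Big)^2\int_0^{2\pi}\sigma^2(\alpha,\vec\alpha\cdot x_0)\,(\varphi'\star\varphi')(\vec\alpha\cdot\check x)\,d\alpha. \tag{1.1}
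$$

Here $\varphi$ is the reconstruction kernel, $\kappa$ is the ratio of the angular and radial steps, and $\sigma^2$ is the normalized variance of the data. As noted in [2], the power of the test therefore depends on the variance along the rays that cross the window.

It is natural to ask for *all* the edges that are visible from a given window. Without noise the answer is simple. Properly sampled filtered backprojection is local up to a negligible error, so the window shows only its own contents. The classical criterion, that an edge is visible when its tangent line is measured [13], applies to the raw data and not to the image.

With photon noise, however, $\sigma^2$ is proportional to $e^{Rf}$. Thus (1.1) contains the integrals of $f$ over entire lines through $x_0$.

*We prove that a single noisy image, restricted to an arbitrary fixed open window, contains a second sinogram of the object along all lines that cross the window. This sinogram has resolution of order $\epsilon$ and noise of order one per ray.*

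It is obtained by projecting the cropped image, applying a band-pass filter, and squaring. In the model of Section 2 this has four consequences.

1. Every window determines every piecewise smooth object as $\epsilon\to0$. For Sobolev balls of order $s>2$ we find the minimax rate, which is polynomial or logarithmic according to which lines meet the window (Theorem 4.3).
2. The classical visibility criterion reappears for images. A given curved edge outside $\overline U$ is detectable at polynomially small contrast if its tangent meets $U$. If its tangent misses $\overline U$, the threshold is logarithmic. We find the exact order of both thresholds against Sobolev backgrounds (Theorem 5.1).
3. An isolated smooth curved edge with a fixed jump, whose tangents meet $U$, can be located with nearly the accuracy of one pixel. This holds even if the edge was cropped out and its shape is unknown (Theorem 5.2).
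4. The best test for a given feature of contrast $\epsilon$ outside $\overline U$ has an explicit limiting power (Theorem 6.1). As the pixel noise tends to zero, each pixel becomes worth a fixed fraction of a detected photon, whatever the dose.

The recovery results require only moment conditions on the data noise, and these hold for Poisson counts. The optimality results and the power formula are proved for Gaussian data noise with nonzero white noise added to the pixels.

In this model, then, masking part of an image does not erase it, and adding white noise of fixed strength does not change the rates. The results are asymptotic. We do not treat scatter, detector cross-talk or nonlinear reconstruction, and we make no claim about clinical images.

The forward problem, computing image noise from data noise, is well studied. Besides [1], see Wunderlich and Noo [17] and, closest to our viewpoint, Stefanov and Tindel [14], who describe reconstruction noise by microlocal defect measures. It is also known that the integrals over all lines through a region, together with $f$ in that region, determine $f$ [7, 10, 18]. Uniqueness at the level of limiting distributions comes from putting these two facts together. We have not found that observation, or the quantitative results above, in the literature.

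Several ideas are borrowed from elsewhere. Recovering a covariance symbol from one realization is familiar in random inverse scattering [11], and imaging with noise correlations is the basis of passive imaging [5]. Our continuation argument is the usual one for the truncated Hilbert transform; see [3, 10]. The wave packets in our logarithmic lower bounds are a standard source of instability [8]. Theorem 6.1 is a tomographic counterpart of the information formula for locally stationary processes [4].

Section 2 states the assumptions, and Section 3 constructs the second sinogram. Section 4 treats recovery of the object, Section 5 treats edges, and Section 6 computes the optimal power. Two auxiliary propositions are proved in the Appendix.

## 2. Setting of the problem

Let $\mathbb D$ be the open unit disc and fix $P>1$. Put $\vec\alpha=(\cos\alpha,\sin\alpha)$ and $\vec\alpha^\perp=(-\sin\alpha,\cos\alpha)$. We write $\ell=(\alpha,p)$ for the line $\vec\alpha\cdot x=p$, and $d\ell=d\alpha\,dp$. The distance $d(\ell,\ell')$ is the distance on the cylinder $S^1\times\mathbb R$ after identifying $(\alpha,p)$ with $(\alpha+\pi,-p)$.

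As in [2], the measured rays $\ell_i$, $i=(k,j)$, are given by

$$
\alpha_k=k\Delta\alpha\in[-\pi,\pi),\qquad p_j=\bar p+j\epsilon\in[-P,P],\qquad \Delta\alpha=\kappa\epsilon .
$$

We let $\epsilon\to0$ through values for which $2\pi/\Delta\alpha$ is an integer.

Throughout, $L=\log(1/\epsilon)$, $\langle t\rangle=1+|t|$ and $\hat g(\zeta)=\int g(x)e^{-i\zeta\cdot x}dx$. The function $\varrho_\delta$ is a smooth nonnegative radial mollifier supported in $|x|<\delta$. Constants $c,C>0$ may change from line to line. They do not depend on $\epsilon$ or, except in Theorems 5.2 and 6.1, on the member of the class considered.

**Assumption 2.1** (The object). The Borel function $f$ is supported in $\overline{\mathbb D}$. We use two classes.

1. For $0\le a\le M$, we write $f\in\mathcal P(M,a)$ if $|f|\le M$ and
$$|f(x)-f(y)|\le M|x-y|+a\,\mathbf 1\{[x,y]\cap\mathcal S\ne\emptyset\}$$
for some $\mathcal S\subset\{|x|\le2\}$ that is a union of at most $M$ rotated graphs of $1$-Lipschitz functions on compact intervals. We put $\mathcal P=\mathcal P(M,M)$.
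2. For $s>2$, $\mathcal F_s$ is the set of $f$ with $\|f\|_{H^s}\le M$.

A piecewise smooth function with finitely many regular boundary arcs lies in $\mathcal P$ for large $M$. Also $\mathcal F_s\subset\mathcal P(CM,0)$.

The data are

$$
Y_i=Rf(\ell_i)+\sqrt{\Delta\alpha}\,\xi_i,\qquad\text{and we put}\qquad \sigma^2=\sigma_0^2e^{Rf},
$$

where $\sigma_0>0$ is known.

**Assumption 2.2** (The noise). The $\xi_i$ are independent, and

$$
|\mathbb E\xi_i|^2\le C\epsilon,\qquad |\operatorname{Var}\xi_i-\sigma^2(\ell_i)|\le C\epsilon,\qquad \mathbb E|\xi_i|^n\le C_n\quad\text{for all }n.
$$

This is the noise scaling of [2], and it holds for photon counts. Indeed, let $I=(\sigma_0^2\Delta\alpha)^{-1}$, let $N_i$ be Poisson with mean $\lambda_i=Ie^{-Rf(\ell_i)}$, and put $Y_i=-\log(\max(N_i,1)/I)$. Expand the logarithm on the event $|N_i-\lambda_i|\le\lambda_i/2$, whose complement has exponentially small probability. Then $Y_i-Rf(\ell_i)$ has mean $O(\lambda_i^{-1})$, variance $\lambda_i^{-1}+O(\lambda_i^{-2})$, and $n$-th absolute moment $O(\lambda_i^{-n/2})$.

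The reconstruction is

$$
f^{\rm rec}(x)=\frac{\kappa}{4\pi}\sum_{k,j}q\Big(\frac{\vec\alpha_k\cdot x-p_j}{\epsilon}\Big)Y_{kj},\qquad \hat q(\omega)=|\omega|\hat\varphi(\omega). \tag{2.1}
$$

This is the formula of [2], where $q$ is written as $-\mathcal H\varphi'$.

**Assumption 2.3** (The kernel and the window).

1. The function $\hat\varphi$ is real, even, smooth and supported in $[-b,b]$, and $\hat\varphi(0)=1$. The sampling conditions $b<\pi$ and $\kappa bP<\pi$ hold.
2. The set $U$ is open and nonempty, $\overline U\subset\{|x|<P\}$, and $\partial U$ has measure zero.

We observe only

$$
X(x)=f^{\rm rec}(x)+\nu z_x,\qquad x\in U\cap\epsilon\mathbb Z^2. \tag{2.2}
$$

Here $\nu\ge0$ is fixed and known, and the $z_x$ are standard normal variables, independent of each other and of the data. The law of $X$ is denoted by $\mathbb P_f$. Assumptions 2.1–2.3 are in force everywhere.

By *the Gaussian case* we mean that $\xi_i\sim\mathcal N(0,\sigma^2(\ell_i))$ and $\nu>0$. A positive $\nu$, however small, represents the finite precision of a stored image.

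Let $\mathcal Qf$ be (2.1) computed from noise-free data. Then

$$
X=\mathcal Qf+A\xi+\nu z,\qquad A_{x,i}=\frac{\kappa}{4\pi}\sqrt{\Delta\alpha}\;q\Big(\frac{\vec\alpha_k\cdot x-p_j}{\epsilon}\Big).
$$

We write $\|\cdot\|_U$ for the unnormalized $\ell^2$ norm over the observed pixels.

**Remark 1.** By Proposition A.1(b), $\|\mathcal Qh\|_U=O(\epsilon^\infty)$ if $h$ is smooth and vanishes near $\overline U$. So if $\sigma_0$ were zero and $\nu>0$, no test could asymptotically distinguish $f$ from $f+h$. The recovery proved below is due to the photon noise.

**Remark 2.** The kernels in [2] have compact support. Suppose such a kernel is even and $f^{\rm rec}$ is known throughout $U$. Convolving the image with a radial band-limited Schwartz function at scale $\epsilon$ multiplies $\hat\varphi$ by a smooth cutoff. On compact subsets of $U$, this convolution can be computed from the window with error $O(\epsilon^\infty)$ in every moment. Our recovery results therefore apply to those kernels too, for any $\kappa$.

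We record some estimates for $f\in\mathcal P(M,a)$. Let $\mathcal S_\delta$ be the $\delta$-neighborhood of $\mathcal S$, where $0<\delta\le C$. Matching the points of two nearby lines gives

$$
\sup_{d(\ell,\ell')\le\delta}|Rf(\ell')-Rf(\ell)|\le C\delta+a\,R\mathbf 1_{\mathcal S_{C\delta}}(\ell). \tag{2.3}
$$

We have $|\mathcal S_\delta\cap B(x,r)|\le Cr\min(r,\delta)$, and $R^*R$ has kernel $2/|x-y|$. Hence

$$
\|R\mathbf 1_{\mathcal S_\delta}\|_1\le C\delta,\qquad \|R\mathbf 1_{\mathcal S_\delta}\|_2^2\le C\delta^2\log(2+1/\delta). \tag{2.4}
$$

Finally, averaging $\|f(\cdot+y)-f\|_2^2\le C|y|$ over $|y|\le1/\lambda$ gives

$$
\int_{|\zeta|>\lambda}|\hat f(\zeta)|^2d\zeta\le C/\lambda. \tag{2.5}
$$

## 3. The second sinogram

### 3.1. Projecting the cropped image

Let $\mathcal K$ be a compact set of lines, each of which meets $U$. Choose a real $\chi\in C_0^\infty(U)$ with $R(\chi^2)>0$ on $\mathcal K$. Choose $\psi$ such that $\hat\psi$ is real, even, smooth and supported in $\{\omega_0\le|\omega|\le b\}$ for some $\omega_0>0$, with $\hat\psi\hat\varphi\not\equiv0$. For $\ell=(\alpha,p)\in\mathcal K$ define

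$$
W(\ell)=\sum_x e_x(\ell)X(x),\qquad e_x(\ell)=\epsilon^{1/2}\chi(x)\,\psi\Big(\frac{\vec\alpha\cdot x-p}{\epsilon}\Big).
$$

With $c_i(\ell)=\sum_xA_{x,i}e_x(\ell)$, we have

$$
W(\ell)=\sum_i c_i(\ell)\frac{Y_i}{\sqrt{\Delta\alpha}}+\nu\sum_xe_x(\ell)z_x. \tag{3.1}
$$

Each pixel mixes rays from all directions. The next lemma shows that $W(\ell)$ involves essentially a bounded number of rays next to $\ell$, although only part of $\ell$ lies in the window.

**Lemma 3.1.** *The following hold uniformly for $\ell,\ell'\in\mathcal K$, for every integer $n\ge0$.*

*(a) $|c_i(\ell)|\le C_n\langle d(\ell,\ell_i)/\epsilon\rangle^{-n}$ and $\big|\sum_xe_x(\ell)e_x(\ell')\big|\le C_n\langle d(\ell,\ell')/\epsilon\rangle^{-n}$.*

*(b) For each view $k$, $\sum_jc_{kj}(\ell)p_j^n=O(\epsilon^\infty)$.*

*(c) $m(\ell):=\sum_ic_i(\ell)^2=c_0R(\chi^2)(\ell)+O(\epsilon)$, where $c_0=\frac{\kappa^2}{8\pi^2}\int|\omega|\hat\varphi^2\hat\psi^2\,d\omega>0$.*

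*Proof.* Since $q$ is even, we may replace $(\alpha_k,p_j)$ by $(\alpha_k+\pi,-p_j)$ and assume $|\alpha_k-\alpha|\le\pi/2$. Put

$$
t=\frac{\alpha_k-\alpha}{\epsilon},\qquad y=\frac{p_j-p}{\epsilon},\qquad \Delta_k=\frac{\vec\alpha_k-\vec\alpha}{\epsilon},\qquad c_*=\frac{\kappa^{3/2}}{4\pi}.
$$

Since $2b<2\pi$, Poisson summation gives

$$
\epsilon^2\sum_x\chi(x)e^{-i\zeta\cdot x/\epsilon}=\hat\chi(\zeta/\epsilon)+O(\epsilon^\infty),\qquad|\zeta|\le2b.
$$

Write $q$ and $\psi$ as Fourier integrals with frequencies $\omega$ and $\omega'$, and apply this identity with $\zeta=\omega'\vec\alpha-\omega\vec\alpha_k$. The region $|\omega|\le\omega_0/2$ contributes $O(\epsilon^\infty)$, because $|\zeta|\ge\omega_0/2$ there. We may therefore insert a smooth factor $\theta(\omega)$ that vanishes near zero and equals one for $|\omega|\ge\omega_0/2$. The substitution $\omega'=\omega+\epsilon v$ yields

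$$
c_i(\ell)=\frac{c_*}{2\pi}\int G_k(\omega)e^{-i\omega y}d\omega+O(\epsilon^\infty), \tag{3.2}
$$

where

$$
G_k(\omega)=\frac{\theta(\omega)\hat q(\omega)}{2\pi}\int\hat\psi(\omega+\epsilon v)\,\hat\chi(v\vec\alpha-\omega\Delta_k)\,e^{ivp}\,dv .
$$

We have $|\Delta_k|\le|t|$ and $|\Delta_k\cdot\vec\alpha^\perp|\ge2|t|/\pi$. Thus $|v\vec\alpha-\omega\Delta_k|\ge c(|v|+|t|)$ on the support of $\theta\hat q$. It follows that every derivative of $G_k$ is $O(\langle t\rangle^{-n})$ for every $n$. Integration by parts in (3.2) proves the first bound in (a). The second follows in the same way, with $\chi^2$ and $\psi$ in place of $\chi$ and $q$.

The function $G_k$ vanishes near $2\pi\mathbb Z$. By Poisson summation, the main term of (3.2), multiplied by any polynomial in $y$, sums to zero over $j\in\mathbb Z$. The indices with $|p_j|>P$ have $|y|\ge c/\epsilon$ and contribute $O(\epsilon^\infty)$. This proves (b).

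For (c), put $\chi_\ell(r)=\chi(p\vec\alpha+r\vec\alpha^\perp)$. Since $\Delta_k=t\vec\alpha^\perp+O(\epsilon t^2)$,

$$
G_k(\omega)=\hat q(\omega)\hat\psi(\omega)\hat\chi_\ell(-\omega t)+O(\epsilon\langle t\rangle^{-n}).
$$

Parseval's identity in $j$ gives $\sum_jc_{kj}^2=\frac{c_*^2}{2\pi}\int|G_k|^2+O(\epsilon^\infty)$. As $k$ varies, $t$ runs through two progressions of step $\kappa$, coming from the views near $\alpha$ and near $\alpha+\pi$. Their truncation at $|t|=\pi/(2\epsilon)$ is negligible. The support of $\chi_\ell$ lies in an interval of length $2P<2\pi/(\kappa|\omega|)$. Parseval's identity therefore gives

$$
\sum_{t\in t_0+\kappa\mathbb Z}|\hat\chi_\ell(\omega t)|^2=\frac{2\pi}{\kappa|\omega|}\int\chi_\ell^2 .
$$

Combining these formulas proves (c). ∎

### 3.2. Estimating the variance of the rays

Define the *second sinogram* by

$$
Z(\ell)=\frac{W(\ell)^2-\nu^2\sum_xe_x(\ell)^2}{m(\ell)},\qquad\ell\in\mathcal K.
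$$

It is computed from (2.2) and the scanner parameters.

**Theorem 3.2** (Second sinogram). *Let $f\in\mathcal P(M,a)$. For every bounded function $\Psi$ supported in $\mathcal K$ and every $n\ge2$,*

$$
\Big\|\int\big(Z-\sigma_0^2e^{Rf}\big)\Psi\,d\ell\Big\|_{L^n(\mathbb P_f)}\le C_n\,\epsilon\,\big(\|\Psi\|_2+aL\|\Psi\|_\infty\big). \tag{3.3}
$$

The function $\Psi$ may depend on $\epsilon$, and no derivative of it occurs on the right. For Lipschitz objects, (3.3) is the bound satisfied by a direct measurement of $\sigma_0^2e^{Rf}$ in white noise of size $\epsilon$.

*Proof.* Put $\mu=\mathbb EW$ and

$$
D(\ell)=\sum_i|c_i(\ell)|\,|Rf(\ell_i)-Rf(\ell)|.
$$

By Lemma 3.1, $\sum_i|c_i|\le C$, $\sum_ic_i=O(\epsilon^\infty)$ and $m\ge c$. Hence (3.1) and Assumption 2.2 imply

$$
|\mu|\le C\epsilon^{-1/2}(\epsilon+D),\qquad |\mathbb EZ-\sigma^2|\le C(\epsilon+D+\mu^2). \tag{3.4}
$$

Group the rays by their distance from $\ell$ and use (2.3) and (2.4). This gives $D\le C\epsilon+aD_1$ with $\|D_1\|_2^2\le C\epsilon^2L$. Thus the bias $\int(\mathbb EZ-\sigma^2)\Psi$ obeys (3.3).

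For the fluctuation we use Whittle's inequalities [16]. For independent centered variables with uniformly bounded moments of order $2n$, the $L^n$ norm of a linear form, or of a centered quadratic form, is at most a constant times the $\ell^2$ norm of its coefficients. Put

$$
\Gamma(\ell,\ell')=\sum_ic_i(\ell)c_i(\ell')+\nu^2\sum_xe_x(\ell)e_x(\ell').
$$

Lemma 3.1(a) gives $\sup_\ell\int(|\Gamma|+\Gamma^2)\,d\ell'\le C\epsilon^2$.

The variable $\int(Z-\mathbb EZ)\Psi$ is the sum of a centered quadratic form and a linear form in the variables $\xi_i-\mathbb E\xi_i$ and $z_x$. Their squared coefficient norms are

$$
\iint\frac{\Psi}{m}(\ell)\,\frac{\Psi}{m}(\ell')\,\Gamma^2\,d\ell\,d\ell',\qquad 4\iint\frac{\mu\Psi}{m}(\ell)\,\frac{\mu\Psi}{m}(\ell')\,\Gamma\,d\ell\,d\ell'.
$$

By Schur's test,

$$
\Big\|\int(Z-\mathbb EZ)\Psi\,d\ell\Big\|_{L^n}\le C_n\epsilon\,\|(1+|\mu|)\Psi\|_2. \tag{3.5}
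$$

Since $\|\mu\Psi\|_2\le C\epsilon^{1/2}(\|\Psi\|_2+aL^{1/2}\|\Psi\|_\infty)$, the theorem follows. ∎

## 4. Recovery of the object

### 4.1. Preliminary estimators

We use the Sobolev estimates for the Radon transform [12, Section II.5]. For $f$ supported in $\overline{\mathbb D}$,

$$
\|Rf\|_{H^{s+1/2}(S^1\times\mathbb R)}\le C\|f\|_{H^s},\qquad \|f\|_{H^{-1/2}}\le C\|Rf\|_2. \tag{4.1}
$$

Since $H^{s+1/2}$ is an algebra, $e^{Rf}-1$ is bounded in $H^{s+1/2}$ for $f\in\mathcal F_s$.

**Lemma 4.1.** *Let $\mathcal K$ be a compact set of lines meeting $U$, and let $B$ be a disc with $\overline B\subset U$. There are estimators $\tilde g,\tilde g_s,\tilde f$ such that*

$$
\sup_{f\in\mathcal P}\mathbb E\big(\|\tilde g-Rf\|^2_{L^2(\mathcal K)}+\|\tilde f-f\|^2_{L^2(B)}\big)\le C\epsilon^{1/2},
$$

$$
\sup_{f\in\mathcal F_s}\mathbb E\|\tilde g_s-Rf\|^2_{L^2(\mathcal K)}\le C\epsilon^{2(2s+1)/(2s+3)}.
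$$

*Proof.* Construct $Z$ on a compact neighborhood of $\mathcal K$. Convolve it at scale $w$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil s\rceil+1$ vanish.

On $\mathcal F_s$, Theorem 3.2 bounds the root mean square $L^2$ distance of the result from $\sigma^2$ by $C(\epsilon/w+w^{s+1/2})$. Take $w=\epsilon^{2/(2s+3)}$. On $\mathcal P$, take $w=\epsilon^{1/3}$. By Theorem 3.2, (2.3) and (2.4), the distance is then at most $C(\epsilon Lw^{-2}+wL^{1/2})\le C\epsilon^{1/4}$. In both cases, truncate the result to the known positive range of $\sigma^2$, divide by $\sigma_0^2$, and take the logarithm.

To obtain $\tilde f$, extend $X$ as a function constant on pixels and convolve it with $\varrho_w$, where now $w=\epsilon^{1/2}$. Since $\|A\|\le C$ by Proposition A.1(a), the variance at each point is $O(\epsilon^2/w^2)$. Also $\|A\mathbb E\xi\|_U^2\le C/\epsilon$. By Proposition A.1(c), the mean of $\tilde f$ is therefore within $C\epsilon^{9/20}$ in $L^2(B)$ of a local average of $f$ at scale $w$. That average is bounded, and it differs from $f$ by $O(w)$ outside $\mathcal S_{Cw}$. Its $L^2$ error is thus $O(w^{1/2})$. ∎

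### 4.2. Objects that produce similar windows

**Lemma 4.2.** *In the Gaussian case, let $f$ and $h$ be uniformly bounded and supported in $\overline{\mathbb D}$. For every fixed $r>0$,*

$$
\|\mathbb P_{f+h}-\mathbb P_f\|_{\rm TV}\le C\Big[\|\mathcal Qh\|_U+\Big(\sum_{\operatorname{dist}(\ell_i,U)<r}Rh(\ell_i)^2\Big)^{1/2}+\epsilon^{1/2}\Big].
$$

*Proof.* Adding to $X$ a random vector $V$, with $(V,\xi)$ independent of $z$, changes its law by at most $\mathbb E\|V\|_U/\nu$ in total variation. This allows us to remove the difference $\mathcal Qh$ of the means.

It also allows us to remove the noise of all rays at distance at least $r$ from $U$. Indeed $|q(t)|\le C\langle t\rangle^{-2}$, so $A_{x,i}^2\le C\epsilon^5$ for these rays, and there are $O(\epsilon^{-4})$ pairs $(x,i)$.

What remains under the two hypotheses is the same function of the other $\xi_i$ and of $z$. The Kullback–Leibler divergence between the two laws of $\xi_i$ is at most $C\,Rh(\ell_i)^2$. Pinsker's inequality finishes the proof. ∎

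The following construction is used twice. Suppose the line through $x_0\in\mathbb D$ with normal $\Theta_0$ misses $\overline U$. Then there are $r>0$, with $B(x_0,r)\subset\mathbb D$, and an open symmetric cone $\mathcal V\ni\Theta_0$ such that

$$
\text{every line meeting }B(x_0,r)\text{ with normal in }\mathcal V\text{ is at distance}\ge r\text{ from }U. \tag{4.2}
$$

Let $E_N(x)=\theta_0(x)e^{-N|x|^2}$, where $\theta_0\in C_0^\infty(B(0,r/2))$ is radial and equals one near zero. Integration by parts gives, for every $n$,

$$
\Big|\hat E_N(\zeta)-\frac\pi Ne^{-|\zeta|^2/4N}\Big|\le C_ne^{-cN}\langle\zeta\rangle^{-n}. \tag{4.3}
$$

### 4.3. The minimax rates

For a class $\mathcal F$ put

$$
\mathcal R_\epsilon(\mathcal F)=\inf_{f^*}\sup_{f\in\mathcal F}\big(\mathbb E_f\|f^*-f\|_{L^2(\mathbb D)}^2\big)^{1/2},
$$

where $f^*$ ranges over all estimators based on (2.2).

**Theorem 4.3** (Recovery from a window).

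*(a) For every window $U$, $\mathcal R_\epsilon(\mathcal P)\le CL^{-1/2}$ and $\mathcal R_\epsilon(\mathcal F_s)\le CL^{-s}$.*

*(b) If every line meeting $\overline{\mathbb D}$ meets $U$, then $\mathcal R_\epsilon(\mathcal F_s)\le C\epsilon^{2s/(2s+3)}$.*

*(c) Consider the Gaussian case. If $\mathbb D\not\subset\overline U$, then $\mathcal R_\epsilon(\mathcal F_s)\ge c\,\epsilon^{2s/(2s+3)}$. If some line meeting $\mathbb D$ misses $\overline U$, then $\mathcal R_\epsilon(\mathcal F_s)\ge cL^{-s}$.*

Part (b) applies to a thin annulus surrounding $\overline{\mathbb D}$, which contains no point of the object. Its rate is the usual one for complete Radon data in white noise of size $\epsilon$; compare [9].

*Proof.* (a) We use the disc $B$, the set $\mathcal K_B$, the seminorm $[\,\cdot\,]$ and the transform $\mathcal T$ defined before Proposition A.2. For a candidate $f_1$ put

$$
\Delta(f_1)=\|f_1-\tilde f\|_{L^2(B)}+\|Rf_1-\tilde g\|_{L^2(\mathcal K_B)}.
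$$

By Lemma 4.1,

$$
\mathbb P_f\big(\Delta(f)>\epsilon^{1/8}\big)\le C\epsilon^{1/4}. \tag{4.4}
$$

Choose $f^*$ from a countable $L^2$-dense subset of the class so that $\Delta(f^*)$ is within $\epsilon^{1/8}$ of the infimum. Outside the event in (4.4), the difference $h=f^*-f$ satisfies $[h]\le3\epsilon^{1/8}$. Proposition A.2 gives $\|\mathcal Th\|_{L^2(|\tau|\le N)}\le C\epsilon^c$ for some $N\asymp L$. By (A.1) and (A.2), $\|h\|_2\le CL^{-1/2}$ on $\mathcal P$, and $\|h\|_2\le CL^{-s}$ on $\mathcal F_s$. The exceptional event is negligible because both classes are bounded.

(b) Apply Lemma 4.1 with $\mathcal K=S^1\times[-1,1]$. Let $f^*\in\mathcal F_s$ minimize $\|Rf^*-\tilde g_s\|_{L^2(\mathcal K)}$. By (4.1) and interpolation between $H^{-1/2}$ and $H^s$,

$$
\|f^*-f\|_2\le C\|R(f^*-f)\|_2^{2s/(2s+1)}\le C\|\tilde g_s-Rf\|_{L^2(\mathcal K)}^{2s/(2s+1)}.
$$

Now use Lemma 4.1 and Jensen's inequality.

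(c) Put $w=\epsilon^{2/(2s+3)}$. In a fixed disc compactly contained in $\mathbb D\setminus\overline U$, place $\asymp w^{-2}$ disjointly supported bumps $h_n=c_1w^sh_0((\cdot-x_n)/w)$, where $0\ne h_0\in C_0^\infty$. For small $c_1$, the sum of any subfamily belongs to $\mathcal F_s$.

Proposition A.1(b) gives $\|\mathcal Qh_n\|_U=O(\epsilon^\infty)$. Moreover $|Rh_n|\le Cc_1w^{s+1}$, and $O(w\epsilon^{-2})$ rays meet the support of $h_n$. By Lemma 4.2, adding one bump changes the law by at most $Cc_1+o(1)\le1/2$. Assouad's lemma [15, Theorem 2.12] then says that, in the worst case, every estimator misjudges a fixed fraction of the bumps on average. Hence $\mathcal R_\epsilon^2\ge cw^{-2}\|h_n\|_2^2\ge cw^{2s}$.

For the last assertion use (4.2), and take

$$
h(x)=c_1N^{1/2-s}E_N(x-x_0)\cos\big(N\Theta_0\cdot(x-x_0)\big),\qquad N=C_1L.
$$

For small $c_1$ we have $h\in\mathcal F_s$ and $\|h\|_2\asymp N^{-s}$. Outside $\mathcal V$ we have $|\zeta\pm N\Theta_0|\ge c(|\zeta|+N)$. By (4.3) and the Fourier slice theorem, $|Rh|\le Ce^{-cN}$ on lines with normal outside $\mathcal V$.

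If $C_1$ is large, (4.2) shows that $|Rh|\le\epsilon^2$ on all lines within distance $r$ of $U$. Again $\|\mathcal Qh\|_U=O(\epsilon^\infty)$. Lemma 4.2 gives $\|\mathbb P_h-\mathbb P_0\|_{\rm TV}\to0$, so $\mathcal R_\epsilon\ge c\|h\|_2$. ∎

## 5. Edges outside the window

### 5.1. Edge detection

Fix $x_0\in\mathbb D\setminus\overline U$ and a unit vector $\Theta_0$. Let $\ell_0$ be the line through $x_0$ with normal $\Theta_0$. In the coordinates $x=x_0+y_1\Theta_0^\perp+y_2\Theta_0$, consider the edge

$$
u(x)=\theta_1(x)\,\mathbf 1\{y_2>\gamma(y_1)\}.
$$

Here $\gamma$ is smooth, $\gamma(0)=\gamma'(0)=0$ and $\gamma''(0)>0$. The cutoff $\theta_1\in C_0^\infty(B(x_0,r_0))$ satisfies $\theta_1(x_0)=1$. The radius $r_0$ is fixed and sufficiently small, depending on $U,x_0,\Theta_0,\gamma$.

For $0<a\le1$ we test

$$
\mathsf H_0:\ f\in\mathcal F_s\qquad\text{against}\qquad \mathsf H_1:\ f=f_0+a'u,\quad f_0\in\mathcal F_s,\quad a\le|a'|\le1 .
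$$

Let $\mathrm{Err}_\epsilon(a)$ be the infimum, over all tests based on (2.2), of the sum of the maximal type I and type II errors.

**Theorem 5.1** (Visibility from a window).

*(a) Suppose $\ell_0$ meets $U$, and put $a_\epsilon=\epsilon^{(2s-1)/(2s+1)}$. If $a/a_\epsilon\to\infty$, then $\mathrm{Err}_\epsilon(a)\to0$. In the Gaussian case, if $a/a_\epsilon\to0$, then $\mathrm{Err}_\epsilon(a)\to1$.*

*(b) Suppose $\ell_0$ misses $\overline U$. There are $c,C>0$ with the following properties. If $a\ge CL^{1/2-s}$, then $\mathrm{Err}_\epsilon(a)\to0$. In the Gaussian case, if $a\le cL^{1/2-s}$, then $\mathrm{Err}_\epsilon(a)\to1$.*

*Proof of (a).* By the Morse lemma, near $\ell_0$ we have

$$
Ru(\alpha,p)=J(\alpha,p)\,(p-p_*(\alpha))_+^{1/2}, \tag{5.1}
$$

where $J$ and $p_*$ are smooth and $J>0$. Put $w=\epsilon^{2/(2s+1)}$, so that $a_\epsilon=w^{s-1/2}=\epsilon/w$.

Let $k$ be a derivative of order greater than $s+1$ of a nonzero nonnegative function in $C_0^\infty(1,2)$. Integration by parts shows that $\int t^{1/2}k(t)\,dt\ne0$. With a nonnegative bump $\beta$ supported near the direction $\Theta_0$, put

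$$
\Psi(\alpha,p)=\beta(\alpha)\,k\Big(\frac{p-p_*(\alpha)}w\Big),\qquad T=\int Z\Psi\,d\ell .
$$

The vanishing moments of $k$ give $\|k(\cdot/w)\|_{H^{-s-1/2}(\mathbb R)}\le Cw^{s+1}$. Hence $|\int e^{Rf_0}\Psi|\le Cw^{s+1}$ for $f_0\in\mathcal F_s$.

On the support of $\Psi$ we have $e^{a'Ru}=1+a'Ru+O(a'^2w)$. Since $Rf_0$ is bounded and Lipschitz,

$$
\int\sigma^2\Psi\,d\ell=a'w^{3/2}\big(\gamma_0+o(1)\big)+O(w^{s+1}),
$$

where $\gamma_0$ depends on $f_0$ and $|\gamma_0|\ge c_2>0$ uniformly. By Theorem 3.2, $T$ differs from this quantity in $L^2(\mathbb P_f)$ by at most

$$
C\epsilon(w^{1/2}+|a'|L)=Cw^{s+1}+o(|a'|w^{3/2}).
$$

Rejecting when $|T|>c_2aw^{3/2}/2$ proves the first assertion.

For the converse, compare $f=0$ with $h=a(u-u*\varrho_w)$. By (2.5), $\|u*\varrho_w\|_{H^s}\le Cw^{1/2-s}$, so $h$ belongs to the alternative when $a=o(a_\epsilon)$. Using $|1-\hat\varrho_w(\zeta)|\le C\min(1,w^2|\zeta|^2)$, the Fourier slice theorem and (2.5), we get

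$$
\|R(u-u*\varrho_w)\|_2\le Cw.
$$

Passing from this norm to its Riemann sum costs $O(\epsilon L^{1/2})=o(w)$, by (2.3) and (2.4) applied to $u$ and its translates. Thus

$$
\sum_iRh(\ell_i)^2\le Ca^2w^2\epsilon^{-2}\to0.
$$

By Proposition A.1(b) and (c), $\|\mathcal Qh\|_U^2\le Ca^2\epsilon^{-11/10}$. This tends to zero, because $a_\epsilon^2\le\epsilon^{6/5}$ for $s>2$. Lemma 4.2 completes the proof.

*Proof of (b).* Let $\Delta$ be as in the proof of Theorem 4.3, with $\mathcal P$ large enough to contain both hypotheses. Reject if $\inf_{f_1\in\mathcal F_s}\Delta(f_1)>\epsilon^{1/8}$. By (4.4), the type I error tends to zero.

Suppose that $f=f_0+a'u$, that $\Delta(f)\le\epsilon^{1/8}$, and that the test accepts. Then $[f-f_1]\le3\epsilon^{1/8}$ for some $f_1\in\mathcal F_s$. Proposition A.2 and (A.2) give, for some $N\asymp L$,

$$
|a'|\,\|\mathcal Tu\|_{L^2(N\le|\tau|\le2N)}\le CN^{-s}+C\epsilon^c. \tag{5.2}
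$$

The center $y_0$ of $B$ is not on $\ell_0$. Hence the lines through $y_0$ that pass close to $x_0$ cross the edge once, transversally. Along these lines, integration by parts gives $|\mathcal Tu|\ge c/|\tau|$ for large $|\tau|$. The norm in (5.2) is therefore at least $cN^{-1/2}$, and $|a'|\le C'L^{1/2-s}$. This proves the first assertion.

For the converse, use (4.2). Since $r_0$ is small, we may assume that $r_0<r/2$ and that the normals to the edge lie in the interior of a closed symmetric cone $\mathcal V'\subset\mathcal V\cup\{0\}$. Then $\hat u$ decreases rapidly outside $\mathcal V'$. Put

$$
\Omega_N=\{\zeta:\operatorname{dist}(\zeta,\mathcal V^c)\le N\},\qquad m_N=(2\pi)^{-2}\,\mathbf 1_{\Omega_N}*\hat E_N,\qquad \hat g=m_N\hat u .
$$

The inverse Fourier transform of $m_N$ is $E_N$ times a distribution. So $g$ is real and supported in $B(x_0,r)$. From $E_N(0)=1$ and (4.3) we obtain

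$$
|m_N|\le C,\qquad|1-m_N|\le Ce^{-cN}\ \text{ on }\mathcal V^c,\qquad|m_N(\zeta)|\le C_n\langle\zeta/N\rangle^{-n}\ \text{ on }\mathcal V'.
$$

Together with (2.5), these bounds give $\|g\|_{H^t}\le C_tN^{t-1/2}$ for every $t>1/2$.

Take $N=C_1L$ with $C_1$ large, and put $h=a(u-g)$. If $a\le cL^{1/2-s}$ with $c$ small, then $h$ belongs to the alternative. By the Fourier slice theorem and (4.2), $|Rh|\le\epsilon^2$ on all lines within distance $r$ of $U$.

It remains to bound $\mathcal Qh$. Proposition A.1(b) gives $\|\mathcal Qg\|_U=O(\epsilon^\infty)$. We claim that $\mathcal Qu=O(\epsilon)$ uniformly on $U$.

Let $\beta(\alpha)$ be smooth, supported in the directions of $\mathcal V$, and equal to one near those of $\mathcal V'$. The function $(1-\beta)Ru$ is smooth, so for it the sum and the integral in Proposition A.1(b) differ by $O(\epsilon^\infty)$. On the support of $\beta Ru$, the kernel $\epsilon^{-2}q((\vec\alpha\cdot x-p)/\epsilon)$ and its gradient in $(\alpha,p)$ are bounded for $x\in U$. This follows from (4.2) and the bounds $q=O(t^{-2})$, $q'=O(t^{-3})$. By (2.3) and the $L^1$ bound in (2.4), the sum and the integral for $\beta Ru$ differ by $O(\epsilon)$. The two integrals add up to $u*K_\epsilon$, which is $O(\epsilon^\infty)$ on $U$. This proves the claim.

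Consequently $\|\mathcal Qh\|_U\le Ca\to0$, and Lemma 4.2 gives $\|\mathbb P_h-\mathbb P_0\|_{\rm TV}\to0$. ∎

### 5.2. Locating an edge of unknown shape

Let $\mathcal N=I\times I'$ be a compact rectangle of lines, all of which meet $U$. Suppose that $f\in\mathcal P$ and that, near $\mathcal N$,

$$
Rf(\alpha,p)=G(\alpha,p)+J(\alpha,p)\,(p-p_*(\alpha))_+^{1/2}. \tag{5.3}
$$

Here $G$ is Lipschitz, $J$ and $p_*$ are smooth, $J$ does not vanish, and $p_*(I)$ lies in the interior of $I'$. All three functions are unknown.

By (5.1), this is the form of the sinogram of one smooth curved edge with nonzero jump on a Lipschitz background. The point of the edge with normal $\vec\alpha$ is

$$
x(\alpha)=p_*(\alpha)\vec\alpha+p_*'(\alpha)\vec\alpha^\perp .
$$

It need not belong to $U$.

**Theorem 5.2** (Location at nearly the pixel scale). *Let $0<\delta<1$, and let $I_0$ be a compact subinterval of the interior of $I$. There is an estimator $x^*(\cdot)$ based on (2.2) such that, for each fixed $f\in\mathcal P$ satisfying (5.3),*

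$$
\mathbb P_f\Big(\sup_{\alpha\in I_0}|x^*(\alpha)-x(\alpha)|>\epsilon^{1-\delta}\Big)=O(\epsilon^\infty).
$$

*Proof.* Put $w=\epsilon^{1-\delta/2}$ and $l=\epsilon^{\delta/8}$. Fix an integer $n\ge8/\delta$, so that $l^n\le\epsilon$.

We first sharpen (3.4) on the set $\mathcal N_w=\{\ell\in\mathcal N:|p-p_*(\alpha)|\ge w/2\}$. Rays at distance greater than $cw$ from $\ell$ contribute $O(\epsilon^\infty)$ to $D$ and $\mu$. Hence $D\le C\epsilon w^{-1/2}$ on $\mathcal N_w$.

The function $G$ and the means $\mathbb E\xi_i$ contribute $O(\epsilon^{1/2})$ to $\mu$. In each view, expand the second term of (5.3) in $p$ to an arbitrary order $n'$. Lemma 3.1(b) removes the Taylor polynomial, and the remainder contributes $O(\epsilon^{-1/2}(\epsilon/w)^{n'})$. Therefore

$$
|\mu|\le C\epsilon^{1/2},\qquad|\mathbb EZ-\sigma^2|\le C\epsilon w^{-1/2}\qquad\text{on }\mathcal N_w. \tag{5.4}
$$

Let $\alpha_1$ run through an $\epsilon$-grid in $I_0$. Let $\Pi$ run through the polynomials of degree less than $n$ in $\alpha-\alpha_1$ whose coefficients lie in $\epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon]$. Put $k=\mathbf 1_{[2,3]}-\mathbf 1_{[1,2]}$. For $1\le j\le n$ define

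$$
I_j=\alpha_1+l\,[2j,2j+1],\qquad \Psi_j(\alpha,p)=\mathbf 1_{I_j}(\alpha)\,k\Big(\frac{p-\Pi(\alpha)}w\Big).
$$

Accept $\Pi$ if every $\Psi_j$ is supported in $\mathcal N$ and satisfies $|\int Z\Psi_j|\ge lw^{3/2}/L$.

There are polynomially many of these test functions. Apply (5.4), the bound (3.5) with high moments, and a union bound. With probability $1-O(\epsilon^\infty)$, all the $\Psi_j$ supported in $\mathcal N_w$ satisfy

$$
\Big|\int(Z-\sigma^2)\Psi_j\Big|\le\epsilon^{1-\delta/8}(lw)^{1/2}+C\epsilon lw^{1/2}=o(lw^{3/2}/L).
$$

We work on this event.

The rounded Taylor polynomial of $p_*$ at $\alpha_1$ is within $C\epsilon$ of $p_*$ on every $I_j$. Since $\int k=0$ and $\int t^{1/2}k>0$, (5.3) gives $|\int\sigma^2\Psi_j|\ge clw^{3/2}$ for this polynomial. So it is accepted.

Next suppose that $|\Pi-p_*|\ge wL^3$ throughout some $I_j$. On the support of $\Psi_j$, the Lipschitz constant of $\sigma^2$ in $p$ is then at most $C(wL^3)^{-1/2}$. Hence $|\int\sigma^2\Psi_j|\le Clw^{3/2}L^{-3/2}$, and $\Pi$ is rejected.

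An accepted polynomial is therefore within $CwL^3$ of the Taylor polynomial of $p_*$ at one point of each $I_j$. These $n$ points are $l$-separated and lie within $Cl$ of $\alpha_1$. Lagrange interpolation gives

$$
|\Pi(\alpha_1)-p_*(\alpha_1)|+l\,|\Pi'(\alpha_1)-p_*'(\alpha_1)|\le CwL^3 .
$$

Define $x^*(\alpha_1)=\Pi(\alpha_1)\vec\alpha_1+\Pi'(\alpha_1)\vec\alpha_1^\perp$ using any accepted $\Pi$, and put $x^*(\alpha_1)=0$ if there is none. Extend $x^*$ by its value at the nearest grid point. Since $wL^3/l=o(\epsilon^{1-\delta})$, the theorem follows. ∎

## 6. The power of the best test

In [2], visibility is quantified by the power of a test. We now compute the largest possible power for a feature that lies entirely outside the window. Put

$$
S(\omega)=\frac{\kappa^2}{4\pi}\,\omega\,\hat\varphi(\omega)^2,\qquad
\iota(\ell)=\frac{|\ell\cap U|}{8\pi^2}\int_0^b\Big(\frac{\sigma^2(\ell)S(\omega)}{\sigma^2(\ell)S(\omega)+\nu^2}\Big)^2\omega\,d\omega,
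$$

where $|\ell\cap U|$ denotes length.

**Theorem 6.1** (Exact limiting power). *Consider the Gaussian case. Fix $f,h\in\mathcal P$, where $\|h\|_2\ne0$ and $h$ vanishes near $\overline U$. The power of the most powerful test of size $\alpha_*\in(0,1)$ for $f$ against $f+\epsilon h$, based on (2.2), converges to*

$$
\Phi\big(\sqrt{\mathcal I}-\Phi^{-1}(1-\alpha_*)\big),\qquad \mathcal I=\int\iota(\ell)\,Rh(\ell)^2\,d\ell>0 .
$$

*Here $\Phi$ is the standard normal distribution function.*

*Proof.* The weight $\iota$ is positive on every line meeting $U$. If $\mathcal I=0$, then $[h]=0$, and $h=0$ by Proposition A.2 and (A.1). So $\mathcal I>0$.

For a bounded function $v$ on lines, put $\Sigma_v=A\operatorname{diag}(v(\ell_i))A^*$. Let $\ell(x,\zeta)$ be the line through $x$ with normal $\zeta$. We first show that for $v_1,\dots,v_n\in\{\sigma^2,\sigma^2Rh\}$,

$$
\epsilon^2\operatorname{tr}(\Sigma_{v_1}\cdots\Sigma_{v_n})\longrightarrow\int_U\int_{\mathbb R^2}\prod_{j=1}^n\big[S(|\zeta|)\,v_j(\ell(x,\zeta))\big]\frac{d\zeta\,dx}{(2\pi)^2}. \tag{6.1}
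$$

By Proposition A.1(a), $\|\Sigma_v\|\le C\sup|v|$ and $\|\Sigma_v\|_{\rm HS}^2\le C\sum_iv(\ell_i)^2$. The matrices have dimension $O(\epsilon^{-2})$. So changing one factor by $E$ changes the left side of (6.1) by at most $C\min(\|E\|,\epsilon\|E\|_{\rm HS})$.

This permits two approximations, each with an arbitrarily small effect on both sides of (6.1). By (2.3) and (2.4), we may replace the $v_j$ by smooth functions. By Proposition A.1(a), we may multiply $\hat q$ by a smooth even cutoff that removes a small neighborhood of zero, and modify $S$ accordingly. Then $q$ is a Schwartz function.

Since $b<\pi$, we have $\sum_{j\in\mathbb Z}q(t-j)q(t'-j)=(q*q)(t-t')$. For two pixels $x,y$, put $\check x=(x-y)/\epsilon$. Replacing $v(\alpha_k,p_j)$ by $v(\alpha_k,\vec\alpha_k\cdot x)$ gives

$$
\Sigma_v(x,y)=\Big(\frac\kappa{4\pi}\Big)^2\Delta\alpha\sum_kv(\alpha_k,\vec\alpha_k\cdot x)\,(q*q)(\vec\alpha_k\cdot\check x)+O(\epsilon\langle\check x\rangle^{-1}).
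$$

For the error we used $\Delta\alpha\sum_k\langle\vec\alpha_k\cdot\check x\rangle^{-2}\le C\langle\check x\rangle^{-1}$, which holds for $|\check x|\le2P/\epsilon$.

Write $q*q$ as a Fourier integral and apply Poisson summation in $k$. The term with index $j\ne0$ has a phase whose derivative is at least $(2\pi|j|/\kappa-2bP)/\epsilon\ge c|j|/\epsilon$ in absolute value. So these terms sum to $O(\epsilon^\infty)$. In polar coordinates, the remaining integral is

$$
C_v(x,\check x)=\frac1{(2\pi)^2}\int S(|\zeta|)\,v(\ell(x,\zeta))\,e^{i\zeta\cdot\check x}d\zeta .
$$

It is smooth in $x$ and rapidly decreasing in $\check x$. The total error matrix $E$ satisfies $\epsilon^2\|E\|_{\rm HS}^2\le C\epsilon^2L$.

By dominated convergence and $|\partial U|=0$, the normalized trace therefore converges to

$$
\int_U\big(C_{v_1}(x,\cdot)*\cdots*C_{v_n}(x,\cdot)\big)(0)\,dx,
$$

with convolution on $\mathbb Z^2$. The symbols are supported in $(-\pi,\pi)^2$, so this proves (6.1).

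We return to the test. By Proposition A.1(c), the means under the two hypotheses differ by $\epsilon\|\mathcal Qh\|_U\le C\epsilon^{9/20}$. Since $\nu>0$, we may take them to be equal. The covariances are $\Sigma=\Sigma_{\sigma^2}+\nu^2\mathrm{Id}$ and

$$
\Sigma'=\Sigma+\epsilon\Sigma_{\sigma^2Rh}+O(\epsilon^2),
$$

with the error measured in operator norm.

Let $\lambda_j$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. They are $O(\epsilon)$. Approximate $t\mapsto(t+\nu^2)^{-1}$ uniformly on $[0,C]$ by polynomials and apply (6.1). This gives

$$
\sum_j\lambda_j^2\longrightarrow\int_U\int\Big(\frac{\sigma^2S\,Rh}{\sigma^2S+\nu^2}\Big)^2\frac{d\zeta\,dx}{(2\pi)^2}=2\mathcal I .
$$

Under the null and the alternative, respectively, the log-likelihood ratio is distributed as

$$
\frac12\sum_j\Big[\frac{\lambda_jg_j^2}{1+\lambda_j}-\log(1+\lambda_j)\Big]\qquad\text{and}\qquad\frac12\sum_j\big[\lambda_jg_j^2-\log(1+\lambda_j)\big],
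$$

with independent standard normal $g_j$. By Lyapunov's theorem, the limits are $\mathcal N(-\mathcal I/2,\mathcal I)$ and $\mathcal N(\mathcal I/2,\mathcal I)$. The Neyman–Pearson lemma gives the stated power. ∎

**Remark 3.** A direct scan that detects on average $\kappa\,\iota(\ell_i)$ photons on each ray $\ell_i$ has Fisher information $\kappa\epsilon^2\sum_i\iota(\ell_i)Rh(\ell_i)^2$ for the same perturbation. This is a Riemann sum for $\mathcal I$.

Suppose $\hat\varphi\ne0$ almost everywhere in $(-b,b)$. Letting $\nu\to0$ in the formula for $\iota$ gives

$$
\iota(\ell)\to\frac{b^2}{16\pi^2}|\ell\cap U|,\qquad\int\iota\,d\ell\to\frac{b^2}{8\pi}|U|.
$$

In this sense each pixel of the window is worth $b^2/(8\pi)$ detected photons for imaging the region outside it. This number does not depend on the dose parameter $\sigma_0$.

## Appendix

Define the point spread function by $\hat K_\epsilon(\zeta)=\hat\varphi(\epsilon|\zeta|)$. It is a Schwartz function at scale $\epsilon$.

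**Proposition A.1.** *Put $\delta=\epsilon^{24/25}$.*

*(a) For any real even filter $\hat q$ supported in $[-b,b]$, we have $\|A\|^2\le C\sup_\omega\hat q(\omega)^2/|\omega|$.*

*(b) If $G\in C_0^n(S^1\times(-P,P))$ with $n\ge5$, then for $|x|\le P$,*

$$
\Big|\frac\kappa{4\pi}\sum_iq\Big(\frac{\vec\alpha_k\cdot x-p_j}\epsilon\Big)G(\ell_i)-\frac1{4\pi\epsilon^2}\int q\Big(\frac{\vec\alpha\cdot x-p}\epsilon\Big)G\,d\ell\Big|\le C_n\epsilon^{n-3}\|G\|_{C^n}.
$$

*In particular, let $h$ be supported in a fixed compact subset of $\{|x|<P\}$, with $\|h\|_{C^n}\le C_n\delta^{-n}$ for all $n\ge1$. Then $\mathcal Qh=h*K_\epsilon+O(\epsilon^\infty)$. If also $\operatorname{dist}(\operatorname{supp}h,U)\ge c$, then $\|\mathcal Qh\|_U=O(\epsilon^\infty)$.*

*(c) For $f\in\mathcal P$, $\|\mathcal Qf-f*\varrho_\delta*K_\epsilon\|_U^2\le C\epsilon^{-11/10}$.*

*Proof.* (a) For a pixel array $F$, put $\tilde F(\zeta)=\sum_xF(x)e^{i\zeta\cdot x/\epsilon}$. Bessel's inequality in $j$ gives

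$$
\|A^*F\|^2\le C\Delta\alpha\sum_k\int\hat q(\omega)^2|\tilde F(\omega\vec\alpha_k)|^2d\omega.
$$

Apply the sampling inequality $\Delta\alpha\sum_k|g(\alpha_k)|^2\le2\int|g|^2+\Delta\alpha^2\int|g'|^2$ in the angle, and pass to Cartesian coordinates. The right side is then at most

$$
C\sup_\omega\frac{\hat q(\omega)^2}{|\omega|}\int_{|\zeta|\le b}\big(|\tilde F|^2+|\epsilon\nabla\tilde F|^2\big)d\zeta.
$$

By Parseval's identity, the last integral is at most $C\|F\|_U^2$.

(b) Let $\hat G(\alpha,\tau)$ be the Fourier transform in $p$. It satisfies $|\partial_\alpha^j\hat G|\le C\langle\tau\rangle^{j-n}\|G\|_{C^n}$ for $j\le n$. Apply Poisson summation over the detector index. Since $b<\pi$, the aliased terms involve only $|\tau|\ge\pi/\epsilon$, and in total they are $O(\epsilon^{n-2}\|G\|_{C^n})$.

The main term is the trapezoidal rule for the periodic function

$$
\alpha\mapsto\frac1{8\pi^2}\int|\tau|\,\hat\varphi(\epsilon\tau)\,\hat G(\alpha,\tau)\,e^{i\tau\vec\alpha\cdot x}d\tau .
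$$

Its $C^{n-3}$ norm is at most $C\|G\|_{C^n}$, which proves the estimate. For $G=Rh$, the integral in the statement equals $h*K_\epsilon$ by the Fourier slice theorem. The remaining assertions follow by taking $n$ large.

(c) Part (b) applies to $f*\varrho_\delta$. The remainder satisfies $|f-f*\varrho_\delta|\le C\delta+C\mathbf 1_{\mathcal S_\delta}$. For $d(\ell,\ell_i)\le C\epsilon$ we have $R\mathbf 1_{\mathcal S_\delta}(\ell_i)\le R\mathbf 1_{\mathcal S_{C\delta}}(\ell)$. By (a) and (2.4),

$$
\|\mathcal Q(f-f*\varrho_\delta)\|_U^2\le\frac C\epsilon\sum_i|R(f-f*\varrho_\delta)(\ell_i)|^2\le C\epsilon^{-3}\delta^2L\le C\epsilon^{-11/10}.\qquad∎
$$

The second proposition is a quantitative form of uniqueness for the interior problem. Fix a disc $B=B(y_0,4r_1)$ with $\overline B\subset U$. Let $\mathcal K_B$ be the set of lines meeting $\overline B$. Let $0\le\theta_B\le1$ be smooth, equal to zero on $B(y_0,2r_1)$ and to one outside $B(y_0,3r_1)$. For $h$ supported in $\overline{\mathbb D}$ define

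$$
[h]=\|h\|_{L^2(B)}+\|Rh\|_{L^2(\mathcal K_B)},\qquad\mathcal Th(\beta,\tau)=\int(\theta_Bh)(y_0+t\vec\beta)\,e^{-i\tau t}dt .
$$

Norms of $\mathcal Th$ are taken with respect to $d\beta\,d\tau$. Polar coordinates about $y_0$ are nondegenerate on the support of $\theta_Bh$. Therefore

$$
\|h\|_2\le\|h\|_{L^2(B)}+C\|\mathcal Th\|_2, \tag{A.1}
$$

$$
\|\mathcal Th\|_{L^2(|\tau|\ge N)}\le
\begin{cases}
CN^{-s}\|h\|_{H^s},&h\in H^s,\\
CN^{-1/2},&h\in\mathcal P(M',M').
\end{cases} \tag{A.2}
$$

Here $M'$ is any fixed constant. The last bound is proved like (2.5), using translations in $t$.

**Proposition A.2.** *There is $c>0$ with the following property. If $h\in\mathcal P(M',M')$ and $[h]\le\eta$, where $\eta>0$ is small, then*

$$
\|\mathcal Th\|_{L^2(|\tau|\le2N)}\le C\eta^c,\qquad N=c\log(1/\eta).
$$

*Proof.* Since $\|(1-\theta_B)h\|_2\le\eta$, we have $\|R(\theta_Bh)\|_{L^2(\mathcal K_B)}\le C\eta$. Put $\rho=\eta^{1/12}$ and $h_1=(\theta_Bh)*\varrho_\rho$. Then $h_1$ is bounded, vanishes on $B(y_0,r_1)$, and satisfies $\|h_1-\theta_Bh\|_2\le C\rho^{1/2}$.

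On the set of lines meeting $B(y_0,3r_1)$, the function $Rh_1$ has $L^2$ norm $O(\eta)$ and $H^6$ norm $O(\rho^{-6})$. Interpolation and Sobolev embedding give $|\partial_pRh_1|\le C\eta^{1/2}\rho^{-3}=C\eta^{1/4}$ there.

Fix $\beta$ and consider

$$
F(z)=\int\frac{h_1(y_0+t\vec\beta)}{z-t}\,dt .
$$

This function is holomorphic on the connected set $\mathbb C\setminus\{t\in\mathbb R:r_1\le|t|\le2P\}$. It is bounded on compact subsets of that set, uniformly in $h$ and $\beta$. For real $z$ with $|z|\le r_1/2$, the Gelfand–Graev formula [6] reads

$$
F(z)=-\frac14\int_0^{2\pi}\operatorname{sgn}(\vec\alpha\cdot\vec\beta)\,\partial_pRh_1\big(\alpha,\vec\alpha\cdot(y_0+z\vec\beta)\big)\,d\alpha .
$$

Indeed, both sides are the value at $y_0+z\vec\beta$ of the Fourier multiplier $-i\pi\operatorname{sgn}(\zeta\cdot\vec\beta)$ applied to $h_1$.

Thus $|F|\le C\eta^{1/4}$ on $[-r_1/2,r_1/2]$. By the two-constants theorem, $|F|\le C\eta^{c_3}$ on the circle $|z|=3P$, where $c_3>0$ depends only on $r_1$ and $P$. Cauchy's formula now gives

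$$
\Big|\int h_1(y_0+t\vec\beta)e^{-i\tau t}dt\Big|=\frac1{2\pi}\Big|\oint_{|z|=3P}F(z)e^{-i\tau z}dz\Big|\le C\eta^{c_3}e^{3P|\tau|}.
$$

For small $c$, this is at most $C\eta^{c_3/2}$ when $|\tau|\le2N$. Replacing $h_1$ by $\theta_Bh$ changes the transform by $O(\rho^{1/2})$ in $L^2(d\beta\,d\tau)$. Decreasing $c$ if necessary completes the proof. ∎
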